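# Non-Identification of Nonseparable Triangular Equations with Finitely Many Unbiased Measurements of the Instrument

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wu (2024) identifies marginal effects in a nonseparable triangular model from two measurements of the instrument. One of the two errors must be independent of the outcome, the regressor and the instrument jointly. I show that conditional moments of the errors up to a finite order cannot replace this independence, for any finite number of measurements. This holds at every regular true structure (bounded instrument, monotone first stage, smooth positive densities obeying growth conditions) with classical true errors whose densities are bounded away from zero near the origin. With $J$ unbiased measurements, a small smooth change of the outcome function, confined to a compact range of the regressor, is compatible with the data if and only if it satisfies $J+1$ instrumental quantile equations. Without prior bounds on derivatives, the identified set is the whole real line for the average response, the local average response, and the structural derivative at an open dense set of quantiles. Analogous results hold when the instrument is reported in finitely many categories.

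## 1 Introduction

This paper asks how far one can weaken the measurement error assumptions that identify the model
$$Y=m(X,\epsilon),\qquad X=h(W^*,\eta),\qquad W^*\perp(\epsilon,\eta).$$
Both equations are strictly increasing in their scalar unobservables, and the instrument is seen only through measurements $W_j=W^*+\Delta W_j$. Wu (2024) uses two measurements and assumes
$$E[\Delta W_1\mid W^*,\Delta W_2]=0,\qquad \Delta W_2\perp(W^*,Y,X).\tag{1}$$
Under (1) and regularity conditions, he identifies the structural derivative, the local average response and the average response:
$$\rho(y,x)=m_x\big(x,m^{-1}(x,y)\big),\qquad \mathrm{LAR}(x)=E[m_x(X,\epsilon)\mid X=x],\qquad \mathrm{AR}=E[m_x(X,\epsilon)].$$

The second condition in (1) is demanding. In Wu's Engel curve example, $W^*$ is income and $X$ is total expenditure, so the accuracy of the income report may not vary with either. In a linear model, as he observes, a conditional mean restriction on one error is enough. One might hope that several unbiased reports would be enough in the nonseparable model too. A count of equations supports this hope. The model has three unknown functions of two variables: $m$, $h$ and the density of $(\epsilon,\eta)$. With $J$ unbiased reports the data reveal $J+1$ such functions: the density of $(Y,X)$ and $E[W^{*j}\mid Y,X]$ for $j\le J$.

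I show that the count is misleading for every $J$. Let the true structure be regular in the sense of Assumption 2, and let the true errors be classical in the sense of Assumption 5.

1. Among small smooth changes of $m$ confined to a compact range of $x$, those compatible with the data are exactly those that satisfy $J+1$ moment equations of the type in Chernozhukov and Hansen (2005). The first-stage restrictions exclude nothing further.
2. Unless derivatives are bounded in advance, the data allow any value of the AR, the LAR and, at an open dense set of quantiles, $\rho$. This is so even at a linear structure, where two-stage least squares is consistent.
3. The second conclusion survives much stronger assumptions. The errors may have a known distribution, be independent of $W^*$, be independent of $(Y,X)$, and have their first $K$ moments constant given all other variables. Thus the *joint* independence in (1) is essential.

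The construction adds to the density of $(\epsilon,\eta)$ a small term that oscillates rapidly in $\eta$, and adds to the first stage a term with the same frequency. Each term almost vanishes when integrated over the instrument. Their product does not, and it can be steered to cancel the effect of changing $m$. Giving each Legendre polynomial in $\epsilon$ its own frequency makes the resulting equations nearly diagonal, so that they can be solved exactly. I take the idea of multiplying oscillating perturbations from Nash (1954). It also underlies the lower bounds of Robins et al. (2009), where approximate agreement of distributions is enough.

The closest work is Wu (2024), which combines the identification arguments of Chesher (2003), Imbens and Newey (2009) and Matzkin (2016) with the deconvolution of Schennach (2004). Schennach, White and Chalak (2012) also study a mismeasured instrument under an independence condition. Hu and Schennach (2008) allow heteroskedastic errors, but require conditional independence given the latent variable and injectivity. Evdokimov and Zeleneev (2024) obtain approximate identification in regression with small nonclassical errors. Torgovitsky (2015) and D'Haultfœuille and Février (2015) show that even a binary instrument can identify the present model when it is the variable that enters $h$. Corollary 1 shows that a discretized version of a continuous instrument cannot, at any regular structure.

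The negative results that I know of concern less restrictive first stages. Kasy (2011) and Hoderlein, Holzmann and Meister (2017) allow several first-stage unobservables. Freyberger and Horowitz (2015) obtain unbounded identified sets with a discrete instrument and no first-stage model. Every alternative constructed here keeps a scalar, strictly monotone first stage and the true distribution of $W^*$. Aradillas-López (2024) studies the complementary problem of inference when bounds on a control function are available.

Section 2 gives the model and Section 3 the results. Section 4 concludes. Proofs are in the Appendix.

## 2 The Model

**Assumption 1.** $Y=m(X,\epsilon)$ and $X=h(W^*,\eta)$, with $W^*\perp(\epsilon,\eta)$. The functions $m$ and $h$ are continuously differentiable and strictly increasing in their second arguments. As a normalization, $\epsilon$ has a given density $f_\epsilon$ on $(0,1)$.

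I write $u$ and $v$ for values of $\epsilon$ and $\eta$, and $r(x,w)$ for the inverse of $h$ in its second argument. A *structure* is $S=(m,r,p,c)$, where $p$ is the density of $W^*$ and $c$ is the density of $(\epsilon,\eta)$. The implied density of $(Y,X,W^*)$ is $f$. Tildes mark an alternative structure.

Call a function *moderate* if it is $C^\infty$ and it and each of its partial derivatives are bounded by $Ce^{C|x|}$, where $C$ may depend on the derivative. For functions of $(u,v)$, use $|v|$ in place of $|x|$. A true structure is *regular* if it satisfies the following.

**Assumption 2.**

(i) The density $p$ is bounded and vanishes outside $[0,1]$. It is continuous and positive on $(0,1)$, and monotone near each endpoint.

(ii) $\eta$ has the standard normal density $\phi$. The function $c(u,v)/\phi(v)$ and its reciprocal are moderate on $[0,1]\times\mathbb R$.

(iii) On $\mathbb R\times[0,1]$, $r(x,w)-x$ is bounded, $r_x>0>r_w$, and $r$, $1/r_x$, $1/r_w$ are moderate.

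(iv) $m$ is $C^\infty$ on $\mathbb R\times(0,1)$ with $m_u>0$. The LAR and AR are finite.

Normality of $\eta$ is a normalization. The scale of $X$ may be chosen to make (iii) hold. Returning to another smooth scale multiplies $m_x$ by a positive function of $x$, which does not affect the proofs.

**Example 1.** Let $Y=a_1X+a_2\eta+\epsilon_1$ and $X=W^*+\eta$, where $\epsilon_1$ is an independent standard logistic variable. Put $\operatorname{logit}\epsilon=a_2\eta+\epsilon_1$. Then $r=x-w$ and $c/\phi=e^{a_2v}/(u+(1-u)e^{a_2v})^2$, so (ii)–(iv) hold.

**Example 2.** Let $X$ take values in $[0,1]$. Suppose that $f_{X|W^*}$ and the copula density of $(\epsilon,\eta)$ are smooth and positive on $[0,1]^2$, and that $-\partial_wF_{X|W^*}(x|w)/(x(1-x))$ is bounded below by a positive constant. Then (ii) and (iii) hold with $\epsilon$ uniform and $X$ on the scale $\Phi^{-1}(X)$. Indeed, $\operatorname{logit}F_{X|W^*}-\operatorname{logit}x$ is smooth on the closed square, with negative $w$-derivative. The map $\Phi^{-1}\circ\operatorname{logit}^{-1}$ is Lipschitz, and it and its inverse have derivatives of polynomial growth.

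I describe what the data reveal through finitely many *features* $\psi_0=1,\psi_1,\dots,\psi_J$ of the instrument.

**Assumption 3.** Each $\psi_jp$ is piecewise $C^\infty$, with finitely many pieces and smoothness up to their endpoints. Either $s=1$, or $s\ge2$ is an integer and each $\psi_jp$ belongs to $C^{s-2}(\mathbb R)$.

Two structures are *equivalent* if they give the same distribution of $(Y,X)$ and the same $E[\psi_j(W^*)\mid Y,X]$ for all $j$.

## 3 Identification

### 3.1 Finitely many features of the instrument

For a compact interval $I$ and $\delta\le1/2$, let $\mathcal T(I,\delta)$ be the set of smooth $T$ on $\mathbb R\times[0,1]$ such that $T(x,u)=u$ whenever $x\notin I$ or $u\in\{0,1\}$, and
$$\sup_x\|T(x,\cdot)-\mathrm{id}\|_{C^{4s+5}}\le\delta .$$
Here a $C^N$ norm is the largest supremum of a derivative of order at most $N$. The size of the $x$-derivatives of $T$ is unrestricted. Put $m_T(x,u)=m(x,T(x,u))$.

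Exogeneity of the instrument alone requires a candidate $m_T$ to satisfy
$$E\big[\psi_j(W^*)\,1\{Y\le m_T(X,u)\}\big]=E[\psi_j(W^*)]\,F_\epsilon(u)\quad\text{for all $u$ and $j=0,\dots,J$}.\tag{2}$$
The first theorem says that locally the triangular model requires nothing more.

**Theorem 1.** *Suppose Assumptions 1–3 hold. Fix a compact interval $I$, $A\ge1$ and $\tau>0$. There is $\delta>0$ such that the following hold for every $T\in\mathcal T(I,\delta)$.*

*(i) $m_T$ is the outcome function of a structure equivalent to $S$ if and only if (2) holds.*

*(ii) In that case the structure can be chosen with $\tilde p=p$, $\tilde c>0$, $\tilde r_x>0>\tilde r_w$, and $\tilde c,\tilde r$ of class $C^s$. It satisfies $|\tilde f-f|\le\tau e^{-Ax^2}f$ and, for some constant $C_T$ and all $|\gamma|\le s$,*
$$|\partial^\gamma(\tilde r-r)|\le C_Te^{-Ax^2},\qquad \big|\partial^\gamma\big((\tilde c-c)/\phi\big)\big|\le\tau e^{-Av^2}.$$

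*(iii) If also $\|T-\mathrm{id}\|_{C^{5s+4}(\mathbb R\times[0,1])}\le\delta$, one can take $C_T=\tau$.*

**Proof.** See Appendix B.

Since $A$ is arbitrary, the result does not come from irregular behavior in the tails. The next theorem gives its consequences for marginal effects.

**Theorem 2.** *Suppose Assumptions 1–3 hold. There is an open dense set $\mathcal U\subset(0,1)$ such that the following hold for every $u_0\in\mathcal U$ and every $x_0$, with $y_0=m(x_0,u_0)$.*

*(i) Over structures equivalent to $S$, the vector $(\rho(y_0,x_0),\mathrm{LAR}(x_0),\mathrm{AR})$ takes every value in $\mathbb R^3$.*

*(ii) There are equivalent structures with $\tilde\rho(y_0,x_0)\ne\rho(y_0,x_0)$ for which $\tilde m-m$, $\tilde r-r$ and $(\tilde c-c)/\phi$ are arbitrarily small in $C^s$.*

*These structures can be chosen as in Theorem 1(ii), for any given $A$ and $\tau$. If $X=W^*+\eta$, then $\mathcal U=(0,1)$.*

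**Proof.** See Appendix B.

Part (i) uses alternatives with large derivatives. Part (ii) shows that $C^s$ bounds which hold strictly at the truth do not restore point identification.

**Corollary 1.** *Suppose the researcher observes $(Y,X,R)$, where $R\in\{1,\dots,J\}$, and knows that $P(R=j\mid W^*,Y,X)=\psi_j(W^*)$. Under Assumptions 1–3, Theorems 1 and 2 hold with "equivalent" meaning "giving the same distribution of $(Y,X,R)$".*

**Proof.** That distribution is equivalent to the distribution of $(Y,X)$ together with $P(R=j\mid Y,X)=E[\psi_j(W^*)\mid Y,X]$. ∎

Income brackets are the case of indicator features, with $s=1$. The corollary also covers measurements with known normal errors that satisfy (1) but are rounded and censored to finitely many values. There the features are smooth, so $s$ is limited only by the smoothness of $p$.

### 3.2 Unbiased measurements

The researcher now observes $(Y,X,W_1,\dots,W_J)$ and maintains the following.

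**Assumption 4.** $E[\Delta W_j\mid W^*,Y,X,(\Delta W_i)_{i\ne j}]=0$ for each $j$.

The true errors are classical, but the researcher does not know this.

**Assumption 5.** The true errors are mutually independent, independent of $(W^*,\epsilon,\eta)$, and have mean zero. Their densities $\pi_j$ are bounded away from zero near the origin. Assumption 3 holds for $\psi_0=1$.

Assumption 4 gives $E[W_1\cdots W_j\mid W^*,Y,X]=W^{*j}$, so the data reveal the features $w^j$ for $j\le J$. The difficulty is to show that they reveal nothing more. An alternative must reproduce the whole distribution of the measurements, with errors that still satisfy Assumption 4. The next lemma constructs such errors.

**Lemma 1.** *Suppose Assumptions 1, 2 and 5 hold, and the errors have $K\ge1$ finite moments. Let $\Pi(\sigma,t_1,\dots,t_J)$ be a real homogeneous polynomial of degree $d$ with*
$$\Pi(\sigma,0)=\sigma^d,\qquad \Pi(t_1+\dots+t_J,\,t)=0,$$
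*in which no monomial contains any $t_j$ to a power in $\{1,\dots,K\}$. There is a constant $C$ with the following property. Let $\tilde f$ be a density with $|\tilde f-f|\le\tau e^{-x^2}f$ for some $\tau<1/C$, and with $\int w^i(\tilde f-f)\,dw=0$ for $i<d$. Then errors $\Delta W=(\Delta W_j)_j$ can be attached to $(Y,X,W^*)\sim\tilde f$ so that:*

*(a) $(Y,X,W_1,\dots,W_J)$ has its true distribution;*

*(b) the first $K$ moments of each $\Delta W_j$, given $(W^*,Y,X)$ and the other errors, are those of $\pi_j$;*

*(c) the density of $\Delta W$ given $(W^*,Y,X)$ is within a factor $1\pm C\tau$ of $\prod_j\pi_j$.*

*If also $\tilde p=p$ and $\int w^d(\tilde f-f)\,dw=0$, then $(W^*,\Delta W)$ and $(Y,X,\Delta W)$ each have their true distribution.*

**Proof.** See Appendix B.

**Theorem 3.** *Suppose Assumptions 1, 2 and 5 hold, and let $J\ge1$.*

*(i) For every compact interval $I$ there is $\delta>0$ such that, for $T\in\mathcal T(I,\delta)$, the function $m_T$ is compatible with the distribution of $(Y,X,W_1,\dots,W_J)$ under Assumptions 1 and 4 if and only if*
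$$E\big[W_1\cdots W_j\,1\{Y\le m_T(X,u)\}\big]=E[W_1\cdots W_j]\,F_\epsilon(u)\quad\text{for all $u$ and $j=0,\dots,J$},\tag{3}$$
*where the empty product is 1.*

*(ii) Suppose the errors have $K\ge1$ finite moments. Both conclusions of Theorem 2 hold for alternatives that reproduce the distribution of $(Y,X,W_1,\dots,W_J)$ exactly and have all of the following properties:*

- *$W^*$ and $\Delta W$ each have their true distribution;*
- *$\Delta W\perp W^*$ and $\Delta W\perp(Y,X)$;*
- *the first $K$ moments of each $\Delta W_j$, given $(W^*,Y,X)$ and the other errors, are those of $\pi_j$.*

**Proof.** See Appendix B.

Wu's remaining identification conditions do not change this. Take Example 1 with normal errors, and let $W^*$ be a sum of four independent variables with density proportional to $e^w$ on $[0,1/4]$. Then $s=4$, and the characteristic function of $W_2$ has no zeros. By Theorem 1(ii), the derivatives of $\tilde f$ up to order two decay exponentially in $(y,x)$, as do those of $f$. On the arctangent scale for $Y$ and $X$, both densities are therefore compactly supported and $C^2$ on $\mathbb R^3$. The truth and the alternatives then satisfy his Assumptions 1–3 and 5–8, with the relevance condition read on the interior of the support. Only joint independence in (1) fails.

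Finiteness of $J$ cannot be dropped. An infinite sequence of measurements satisfying Assumption 4 reveals every conditional moment of the bounded variable $W^*$. It therefore reveals $f$, and Wu's formula recovers $\rho$.

## 4 Conclusion

At every regular structure, finitely many unbiased measurements leave marginal effects unidentified, and so does a report with finitely many values that satisfies Assumption 3. Locally, the identified set for $m$ is the one that instrument exogeneity alone delivers.

Three limits should be stated. First, the characterization is local, and the first stage may exclude distant solutions of (2). Second, Assumption 2 excludes unbounded instruments and correlated jointly normal $(\epsilon,\eta)$. Third, for exact brackets I obtain only a $C^1$ first stage, and I do not know whether more smoothness restores identification in that case.

## 5 Appendix

### 5.1 Appendix A: Useful Lemmas

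Assumptions 1–3 hold throughout. Every structure constructed below has $\tilde p=p$, so I drop redundant features and take the $\psi_jp$ to be linearly independent.

Let $\Psi_j(w)=\int_0^w\psi_jp$. Let $\omega(x,v)$ solve $r(x,\omega)=v$, and extend it by $1$ for $v\le r(x,1)$ and by $0$ for $v\ge r(x,0)$. Define
$$F_j(u,x)=\int c(u,v)\,\Psi_j(\omega(x,v))\,dv,\qquad f_j=\partial_xF_j=\int\psi_j(w)p(w)\,c(u,r(x,w))\,r_x(x,w)\,dw.\tag{4}$$
Then $f_j$ is the density of $(\epsilon,X)$ weighted by $\psi_j(W^*)$. It is smooth, and $f_j/\phi(x)$ is moderate.

**Oscillating terms.** For $k\ge1$ and $l=0,1,\dots$ put
$$\kappa(x)=ke^{4Ax^2},\quad \vartheta(v)=\int_0^v\kappa,\quad n_l=(l+1)^2,\quad \alpha_l=\kappa^{-s-1/2}(l+1)^{-2s-2},$$
$$G_l(v)=\frac{\alpha_l(v)\phi(v)}{n_l\kappa(v)}\sin(n_l\vartheta(v)),\qquad g_l=G_l'.$$
Below, $\kappa$ without an argument means $\kappa(x)$.

I write $a\lesssim b$ if $a\le Ce^{C|x|}b$, with $C$ independent of $x$, $k$, the indices $l,l'$, the function $T$, and the weight $\mu$ introduced below. For $t>0$, any quantity that is $\lesssim\kappa^{-t}$ tends to zero uniformly in $x$ as $k\to\infty$.

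Fix $L>\sup|r-x|$. The letter $B$ denotes moderate functions on $|v-x|\le L+1$ that do not depend on $k$ or $l$. The functions $\omega$, $1/\omega_x$ and $1/\omega_v$ are moderate where $0<\omega<1$. We have
$$\frac{g_l(v)}{\alpha_l(x)\phi(x)}=B_1\cos(n_l\vartheta)+\frac{B_2}{n_l\kappa}\sin(n_l\vartheta),\qquad B_1=\Big(\frac{\kappa(x)}{\kappa(v)}\Big)^{s+1/2}\frac{\phi(v)}{\phi(x)},\tag{5}$$
with $B_1$, $1/B_1$ and $B_2$ moderate.

Let $P_l$ be the orthonormal Legendre polynomials on $[0,1]$. Markov's inequality and the Legendre differential equation give
$$\|P_l\|_{C^i}\le C(l+1)^{2i+1/2},\qquad \Big|\int gP_l\Big|\le C(l+1)^{-2M}\|g\|_{C^{2M}}.\tag{6}$$
Put $c_l(v)=\int c(u,v)P_l(u)\,du$. By (6), for every $M$, the function $c_l(v)/(\alpha_l(x)\phi(x))$ and each of its derivatives are
$$\lesssim\kappa^{s+1/2}(l+1)^{-M}\quad\text{on }|v-x|\le L+1.\tag{7}$$

Call $0$, $1$ and the endpoints of the pieces in Assumption 3 *knots*. By linear independence there are smooth $\chi_j$, supported in a compact set $\mathcal K\subset(0,1)$ free of knots, with $\int\psi_ip\,\chi_j=1\{i=j\}$. Let $b_j=2\chi_j(\omega)|\omega_v|/B_1$. For $\theta=(\theta_{lj}(x))$ and $z=z(x,v)$ define
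$$Z\theta=\sum_{l,j}\theta_{lj}(x)\,b_j(x,v)\cos(n_l\vartheta(v)),\qquad \mathcal A_l[z]=\frac{\int(c_l+g_l)\,z\,dv}{\alpha_l(x)\phi(x)},$$
$$\mathcal E_{lj}=\frac{\int g_l\,\Psi_j(\omega)\,dv}{\alpha_l(x)\phi(x)},\qquad R_j(z)=\Psi_j(\omega+z)-\Psi_j(\omega)-\Psi_j'(\omega)z.$$
Applied to a vector $(z_j)$, $\mathcal A$ returns the array $(\mathcal A_l[z_j])_{l,j}$.

**Norms.** If $g(v)=\int a(\nu)e^{\mathbf i\nu\vartheta(v)}d\nu$, put $|g|_{\mathcal F}=\int|a|$. This norm dominates the supremum norm, is submultiplicative, and is unchanged when $g$ is multiplied by $e^{\mathbf i\nu\vartheta}$. For $B$ and $g$ that vanish outside the ranges $|v-x|<L+1$ and $|v-x|\le L$, respectively,
$$\Big|\int Be^{\mathbf i\nu\vartheta}dv\Big|\lesssim(1+|\nu|\kappa)^{-M},\qquad \sum_l\Big|\int ge^{\pm\mathbf in_l\vartheta}dv\Big|\lesssim|g|_{\mathcal F},\qquad |g|_{\mathcal F}\lesssim\|g\|_{C^1}.\tag{8}$$
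The first bound is integration by parts, using that $\kappa(x)/\kappa(v)$ is moderate. For the second, insert a cutoff in $v-x$, expand $g$, and apply the first bound with $M=2$. For the third, note that the $L^1$ norm of a Fourier transform is invariant under affine changes of variable and is bounded by a constant times the $H^1$ norm. Apply this in the variable $(\vartheta(v)-\vartheta(x))/\kappa(x)$.

For $\mu\in(0,1]$ let $\mu_i=\mu^{\max(i-1,0)}$, and define
$$|z|_x=\sum_{i+i'\le s}\mu_i\kappa^{-i-i'}\big|\partial_x^i\partial_v^{i'}z(x,\cdot)\big|_{\mathcal F},\qquad |\theta|_x=\sum_{i\le s}\mu_i\kappa^{-i}\sum_{l,j}n_l^{s-i}\big|\theta_{lj}^{(i)}(x)\big|.$$
The weights $\mu_i\kappa^{-i-i'}$ are nonincreasing and submultiplicative in $(i,i')$.

Let $\mathcal Z$ consist of the $C^s$ functions $z$ that vanish where $\omega\notin\mathcal K$ and whose derivatives of order at most $s$ are continuous in $x$ with respect to $|\cdot|_{\mathcal F}$. Let $\Theta$ be the Banach space of arrays $\theta$ for which each map $x\mapsto(n_l^{s-i}\theta^{(i)}_{lj}(x))_{l,j}$ is continuous into $\ell^1$ and
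$$\|\theta\|=\sup_x\kappa^{s+3/4}|\theta|_x<\infty .$$

**Lemma 2.** *There is $c_0\in(0,1]$ such that, for $\theta\in\Theta$ and $z,z_0,z_1\in\mathcal Z$:*

*(a) $|Z\theta|_x\lesssim|\theta|_x$.*

*(b) $|\mathcal A[z]|_x\lesssim\kappa^{s+1/2}|z|_x$.*

*(c) If $|z_0|_x,|z_1|_x\le c_0/\kappa$ for all $x$, then $|R_j(z_1)-R_j(z_0)|_x\lesssim(|z_0|_x+|z_1|_x)\,|z_1-z_0|_x$.*

*(d) $\mathcal A[(\Psi_j'(\omega)Z\theta)_j]=\theta+\mathcal N\theta$, where $\mathcal N$ is linear and $|\mathcal N\theta|_x\lesssim\kappa^{-1}|\theta|_x$.*

*(e) $|\mathcal E|_x\lesssim\kappa^{-s-1}$.*

*All these objects have the continuity in $x$ required of elements of $\mathcal Z$ and $\Theta$.*

**Proof.** Take $c_0$ smaller than half the distance from $\mathcal K$ to the knots. A factor multiplying an element of $\mathcal Z$ may be multiplied by a fixed cutoff in $\omega$ that equals one near $\mathcal K$ and is supported within $c_0$ of $\mathcal K$. So (8) applies to such factors.

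(a) By Leibniz's rule and (8), the $\mathcal F$-norm of $\partial_x^i\partial_v^{i'}(\theta_{lj}b_j\cos n_l\vartheta)$ is $\lesssim(n_l\kappa)^{i'}\sum_{q\le i}|\theta_{lj}^{(q)}|$. For $q\le i$ and $i+i'\le s$ we have $\mu_i\kappa^{-i}n_l^{i'}\le\mu_q\kappa^{-q}n_l^{s-q}$. Now sum over $l$ and $j$.

(b) By (5), the $i$-th $x$-derivative of the $g_l$ part is a combination, with coefficients $\lesssim1$, of integrals $\int B\,\partial_x^qz\,e^{\pm\mathbf in_l\vartheta}dv$ with $q\le i$. Integrating by parts $s-i$ times gains the factor $(n_l\kappa)^{i-s}$. By the second bound in (8), the contribution to $|\mathcal A[z]|_x$ is
$$\lesssim\mu_i\kappa^{-s}\sum_{q\le i,\ i'\le s-i}\big|\partial_x^q\partial_v^{i'}z\big|_{\mathcal F}\lesssim|z|_x.$$
By (7) with $M=2s+2$, the $c_l$ part contributes $\lesssim\kappa^{s+1/2}|z|_x$.

(c) With $z_t=z_0+t(z_1-z_0)$,
$$R_j(z_1)-R_j(z_0)=\int_0^1\!\!\int_0^1\Psi_j''(\omega+t'z_t)\,z_t\,(z_1-z_0)\,dt'\,dt.$$
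Each derivative of the integrand is a finite sum of products. A product consists of a factor $B\,\Psi_j^{(q)}(\omega+t'z_t)$, one or more derivatives of $z_t$, and one derivative of $z_1-z_0$. Their orders add up to at most the order taken. Since $|z_t|$ and $|\partial_vz_t|$ are at most $c_0$, the first factor has $\mathcal F$-norm $\lesssim1$ by (8). Submultiplicativity of the norm and the weights, together with $|z_t|_x\le1$, gives the claim.

(d) The coefficient of $\theta_{l'j'}$ in component $(l,j)$ is $\mathcal A_l[\Psi_j'(\omega)b_{j'}\cos n_{l'}\vartheta]$. Insert (5) and expand the products of sines and cosines. The only term that does not oscillate occurs for $l=l'$, and it equals
$$\int\Psi_j'(\omega)\chi_{j'}(\omega)|\omega_v|\,dv=1\{j=j'\}.$$
Every other $g_l$ term has a frequency $|n_l\pm n_{l'}|\ge l+l'+2$. The $c_l$ term has frequency $n_{l'}$ and an amplitude bounded by (7). The phases do not depend on $x$. So the first bound in (8), with $M$ large, shows that the entries of $\mathcal N$ and their first $s$ derivatives are $\lesssim\kappa^{-1}(l+1)^{-2s-2}$, uniformly in $l'$. Leibniz's rule gives (d).

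(e) By Fubini's theorem, $\int g_l\Psi_j(\omega)\,dv=\int\psi_jp\;G_l(r(x,w))\,dw$. Hence $\mathcal E_{lj}^{(i)}$ is a finite sum of terms
$$(n_l\kappa)^{q-1}\int\psi_j(w)p(w)\,B(x,w)\,e^{\pm\mathbf in_l\vartheta(r(x,w))}\,dw,\qquad q\le i,$$
with $B$ moderate. The $w$-derivative of the phase is $n_l\kappa$ times a moderate function with moderate reciprocal. Integrate by parts $s$ times on each piece. By Assumption 3, the boundary terms cancel in the first $s-1$ steps. Thus $|\mathcal E_{lj}^{(i)}|\lesssim(n_l\kappa)^{i-s-1}$, and $\sum_l1/n_l<\infty$ gives (e).

Finally, the series in (a), (d) and (e) converge locally uniformly in $x$. The expressions in (b) and (c) are formed from continuous $\mathcal F$-valued functions of $x$ by products and bounded linear maps. This gives the stated continuity. ∎

The next lemma supplies solutions of (2) without any rank condition.

**Lemma 3.** *There is an open dense set $\mathcal U\subset(0,1)$, equal to $(0,1)$ if $X=W^*+\eta$, with the following property. For $u_0\in\mathcal U$ and $x_0\in\mathbb R$ there are a compact interval $I$, an open interval $I_0\subset I$ containing $x_0$, a nonnegative $\beta\in C_c^\infty(0,1)$ with $\beta(u_0)=1$, and constants $C,\bar\beta>0$.*

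*Let $0<\beta_0\le\bar\beta$. Let $\zeta(x,u)$ be smooth, with compact $x$-support in $I_0$ and $\sup_x\|\zeta(x,\cdot)\|_{C^{4s+5}}\le1$. Then some $T\in\mathcal T(I,C\beta_0)$ satisfies (2), equals $u$ where $\beta(u)=0$, and has*
$$T=u+\beta_0\beta(u)\zeta(x,u)\ \text{ for }x\in I_0,\qquad |T_x|\le C\ \text{ for }x\notin I_0.$$
*This $T$ depends continuously on $\zeta$ in $C^1$. For fixed $\zeta$, $T-\mathrm{id}=O(\beta_0)$ in every $C^N$ norm.*

**Proof.** With $\mathbf f=(f_0,\dots,f_J)$, condition (2) reads
$$\int\!\!\int_u^{T(x,u)}\mathbf f(u',x)\,du'\,dx=0\quad\text{for all }u.\tag{9}$$

*Step 1: reduction.* Let $V_q(u)$ be the span of $\{\partial_u^i\mathbf f(u,x):i<q,\ x\in\mathbb R\}$, with $V_0=\{0\}$. Each $\dim V_q$ is lower semicontinuous and takes finitely many values. So the set $\mathcal U$ on which these dimensions are locally constant for $q\le J+2$ is open and dense.

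If $X=W^*+\eta$, then $f_j(u,\cdot)=(\psi_jp)*c(u,\cdot)$. The Fourier transform of $c(u,\cdot)$ is nonzero near the origin, and those of the $\psi_jp$ are entire and linearly independent. Hence $V_1(u)=\mathbb R^{J+1}$ for every $u$, and $\mathcal U=(0,1)$.

Near $u_0\in\mathcal U$ we have $V_q=V_{q+1}$ for some $q\le J+1$. Derivatives of sections of $V_q$ then remain in $V_q$, so $V_q$ is a constant subspace $V$. Choose a smooth orthonormal basis $\lambda_i(u)$ of $V$ with $\lambda_i\in V_{q_i}\cap V_{q_i-1}^\perp$. By Taylor's theorem,
$$\lambda_i(u)\cdot\int_u^{u+t}\mathbf f(u',x)\,du'=t^{q_i}H_i(u,t,x)$$
with $H_i$ smooth and
$$a_i(x):=H_i(u_0,0,x)=\lambda_i(u_0)\cdot\partial_u^{q_i-1}\mathbf f(u_0,x)/q_i!.$$
The $a_i$ with a common value of $q_i$ are linearly independent, by the definition of $V_{q_i}$. Also $\int\mathbf f(u,x)\,dx=f_\epsilon(u)E[\psi(W^*)]$, so $E[\psi(W^*)]\in V_1(u_0)$. Differentiating this identity in $u$ gives $\int a_i=0$ whenever $q_i\ge2$.

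*Step 2: positive spanning.* I claim that the vectors $\mathbf a(x,t)=(t^{q_i}a_i(x))_i$, for $x,t\in\mathbb R$, positively span $\mathbb R^{\dim V}$. If not, they lie in a closed half-space. Then $\sum_qt^qA_q(x)\ge0$ for all $x$ and $t$, where $A_q$ is a linear combination of the $a_i$ with $q_i=q$, and not all $A_q$ vanish. Take the least $q$ with $A_q\not\equiv0$, and let $t\to0$ from both sides. This shows that $q$ is even and $A_q\ge0$, which contradicts $\int A_q=0$.

Hence finitely many vectors $\mathbf a(x_l,t_l)$, $l\ge1$, positively span. This property is open, so the $x_l$ can be taken distinct and different from $x_0$. There are $\bar\gamma_l>0$ with $\sum_l\bar\gamma_l\,\mathbf a(x_l,t_l)=0$.

*Step 3: solution.* Fix a nonnegative $\chi\in C_c^\infty(-1,1)$ with $\chi(0)=1$. Define
$$M_i(\gamma;u,b,\sigma)=\sum_l\gamma_l\int(t_l\chi(\xi))^{q_i}H_i\big(u,\,bt_l\chi(\xi),\,x_l+\sigma\gamma_l\xi\big)\,d\xi.$$
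At $(u,b,\sigma)=(u_0,0,0)$, the map $\gamma\mapsto M$ is linear, is onto, and vanishes at $\bar\gamma$. The implicit function theorem gives a smooth $\Gamma(u,b,\sigma,\mathbf y)$ near $(u_0,0,0,0)$, with values near $\bar\gamma$, such that $M(\Gamma;u,b,\sigma)=-\mathbf y$.

For small $\sigma>0$ put $I_0=(x_0-\sigma^2,x_0+\sigma^2)$, $\beta(u)=\chi((u-u_0)/\sigma)$, $b=\beta_0\beta$ and
$$y_i(u)=\sigma^{-1}\int\zeta^{q_i}H_i(u,b(u)\zeta,x)\,dx.$$
Then $\mathbf y=O(\sigma)$, uniformly in $\zeta$ and in small $\beta_0$. Fix $\sigma$ small enough that $\gamma(u)=\Gamma(u,b(u),\sigma,\mathbf y(u))$ is defined near the support of $\beta$, and that the terms in the following bracket have disjoint $x$-supports:
$$T(x,u)=u+b(u)\Big[\zeta(x,u)+\sum_lt_l\,\chi\Big(\frac{x-x_l}{\sigma\gamma_l(u)}\Big)\Big].$$
Where $b=0$, (9) is trivial. Elsewhere its left side lies in $V$, and its inner product with $\lambda_i$ is $\sigma b^{q_i}(M_i+y_i)=0$. So (9) holds.

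The function $\gamma$ is bounded in $C^{4s+5}$, uniformly in $\zeta$ and $\beta_0$, and depends continuously on $\zeta$. For fixed $\zeta$ it is bounded in every $C^N$. The remaining claims follow from the formula for $T$, with $I$ any compact interval containing all the supports. ∎

### 5.2 Appendix B: Proofs of the Results in the Main Text

**Proof of Theorem 1.** *Necessity.* The left side of (2) and $E[\psi_j(W^*)]$ are the same under equivalent structures. In a structure with outcome function $m_T$, the event in (2) is $\{\epsilon\le u\}$, which is independent of $W^*$. So (2) holds.

*Step 1: the equations.* Suppose (2) holds, and define $\tilde\epsilon$ by $Y=m_T(X,\tilde\epsilon)$. The density of $(\tilde\epsilon,X)$ weighted by $\psi_j(W^*)$ is $f_j(T,x)T_u$. Put
$$d_j(u,x)=\int_{-\infty}^x\big[f_j(T(x',u),x')\,T_u(x',u)-f_j(u,x')\big]\,dx'.$$
By (2), $d_j=0$ for $x\notin I$. I look for an alternative of the form
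$$\tilde p=p,\qquad \tilde c=c+\sum_lP_l(u)g_l(v),\qquad \tilde\omega=\omega+Z\theta.$$
By (4), such a structure with outcome function $m_T$ is equivalent to $S$ if
$$\int\tilde c(u,v)\,\Psi_j(\tilde\omega(x,v))\,dv=F_j(u,x)+d_j(u,x)\quad\text{for all }u,x,j.\tag{10}$$
Take the $l$-th Legendre coefficient in $u$ and divide by $\alpha_l(x)\phi(x)$. By Lemma 2(d), (10) becomes
$$\theta=D-\mathcal E-\mathcal N\theta-\mathcal A[R(Z\theta)],\qquad D_{lj}(x)=\frac{\int P_l(u)\,d_j(u,x)\,du}{\alpha_l(x)\phi(x)}.\tag{11}$$

*Step 2: the fixed point.* The constants are chosen in the order $k$, $\delta$, $\mu$.

On the unit ball of $\Theta$, Lemma 2(a) gives $|Z\theta|_x\lesssim\kappa^{-s-3/4}$. This is at most $c_0/\kappa$ for large $k$. By Lemma 2(a)–(c), the map $\theta\mapsto\mathcal A[R(Z\theta)]$ vanishes at zero and has, at each $x$, a Lipschitz constant
$$\lesssim\kappa^{s+1/2}\kappa^{-s-3/4}=\kappa^{-1/4}.$$
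Together with Lemma 2(d) and (e), this shows that for large $k$ its Lipschitz constant, the operator norm of $\mathcal N$, and $\|\mathcal E\|$ are each at most $1/4$. This holds for every $\mu$. Fix such a $k$, large enough also for Step 3.

The functions $d_j$ and $\partial_xd_j$ have $C^{4s+4}$ norm in $u$ at most $C\delta$, and they vanish for $x\notin I$. By (6),
$$n_l^s\big(|D_{lj}|+|D_{lj}'|\big)\le C_k\,\delta\,(l+1)^{-2}.$$
So for small $\delta$, the terms with $i\le1$ contribute at most $1/8$ to $\|D\|$. The higher derivatives of $D$ obey the same bound with $C_k\delta$ replaced by a constant depending on $T$. They carry a factor of at most $\mu$, so they contribute at most $1/8$ once $\mu$ is small. Under the hypothesis of (iii), that constant is itself $O(\delta)$, and I take $\mu=1$.

The right side of (11) now maps the unit ball of $\Theta$ into itself and is a contraction. Let $\theta$ be its fixed point, and put $z=Z\theta$.

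*Step 3: the solution is a structure.* By (5), (6) and the definition of $\alpha_l$, the derivatives of $(\tilde c-c)/\phi$ of order at most $s$ are bounded by
$$Ce^{C|v|}\kappa(v)^{-1/2}\sum_l(l+1)^{-3/2}.$$
For large $k$ this gives $\tilde c>0$ and the stated bound on $\tilde c$. Since $\int g_l=0$, $\tilde c$ is a density whose first marginal is $f_\epsilon$.

Since $\mu_0=\mu_1=1$, we have $|z|+|z_x|+|z_v|\le\kappa|z|_x\lesssim\kappa^{-3/4}$. For large $k$, therefore, $\tilde\omega_x>0>\tilde\omega_v$ where $0<\omega<1$. Also $\tilde\omega=\omega$ where $\omega$ is near $0$ or $1$. So $\tilde\omega(x,\cdot)$ has a $C^s$ inverse $\tilde r(x,\cdot)$ on $[0,1]$, with $\tilde r_x>0>\tilde r_w$ and $|\tilde r-x|\le L$. Inverting $\tilde r(\cdot,w)$ gives a first stage $\tilde h$ that satisfies Assumption 1. By (10), the resulting structure is equivalent to $S$.

Derivatives of $z$ of order at most $s$ are $\lesssim\mu^{1-s}\kappa^{-3/4}$. Implicit differentiation of $\tilde r=r(x,w-z(x,\tilde r))$ then gives the bounds on $\tilde r-r$ in (ii) and, with $\mu=1$, in (iii). It also gives $|\tilde r-r|+|\tilde r_x-r_x|\lesssim\kappa^{-3/4}$ for every $\mu$.

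Finally, if $y=m(x,u)=m_T(x,\tilde u)$, then
$$\frac{\tilde f(y,x,w)}{f(y,x,w)}=\frac{\tilde c(\tilde u,\tilde r)\,\tilde r_x}{c(u,r)\,r_x\,T_u(x,\tilde u)}.$$
By Assumption 2, this ratio differs from 1 by $\lesssim\kappa^{-1/2}+\delta\,1\{x\in I\}$. Since $\kappa^{-1/2}=k^{-1/2}e^{-2Ax^2}$, the difference is at most $\tau e^{-Ax^2}$ for large $k$ and small $\delta$. ∎

**Proof of Theorem 2.** Take $\mathcal U$, $I$, $I_0$ and $\beta$ from Lemma 3, and take $\delta$ from Theorem 1. Fix $\beta_0$ with $C\beta_0\le\delta$, and write $b=\beta_0\beta$. Every $\zeta$ allowed by Lemma 3 then yields an equivalent structure. I use $\zeta=\zeta_1+\zeta_2$, where the two terms have disjoint $x$-supports.

Let $\zeta_1=\iota\,\varphi_1((x-x_0)/\iota)\,g(u)$. Here $g$ is smooth, and $\varphi_1\in C_c^\infty(-1,1)$ has $\varphi_1(0)=0$ and $\varphi_1'(0)=1$. For any $g$, a small $\iota>0$ meets the bound in Lemma 3. Then $T(x_0,\cdot)=\mathrm{id}$, and
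$$\tilde\rho(y_0,x_0)-\rho(y_0,x_0)=\beta_0\,m_u(x_0,u_0)\,g(u_0),$$
$$\widetilde{\mathrm{LAR}}(x_0)-\mathrm{LAR}(x_0)=\int m_u(x_0,u)\,b(u)\,g(u)\,f_{\epsilon|X}(u|x_0)\,du.$$
These are linearly independent functionals of $g$, so they can be given any pair of values.

Let $\zeta_2=\varphi_2(x)\sin(\Lambda x+u)$ with $\Lambda\in\mathbb R$. Here $\varphi_2\not\equiv0$ is smooth, $|\varphi_2|\le1$, and its support lies in $I_0$ away from that of $\zeta_1$. Put $M=m_uf_0>0$. Since $T(X,\tilde\epsilon)=\epsilon$,
$$\widetilde{\mathrm{AR}}-\mathrm{AR}=\iint M(x,T)\,T_x\,T_u\,du\,dx.$$
With $a=b(u)\varphi_2(x)$ and $\xi=\Lambda x+u$, this equals
$$\Lambda\iint M(x,u+a\sin\xi)\,a\cos\xi\,(1+a_u\sin\xi+a\cos\xi)\,du\,dx+O(1),$$
where the remainder is bounded in $\Lambda$.

As $|\Lambda|\to\infty$, the double integral converges to the one obtained by averaging the integrand over a period of $\xi$. A function of $\sin\xi$ multiplied by $\cos\xi$ averages to zero. What remains is the average of $Ma^2\cos^2\xi$, whose integral is positive. Hence $\widetilde{\mathrm{AR}}\to\pm\infty$ as $\Lambda\to\pm\infty$. It is continuous in $\Lambda$, so it takes every real value. This proves (i).

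For (ii), fix $\zeta=\zeta_1$ with $g=1$ and let $\beta_0\to0$. Then $\tilde\rho(y_0,x_0)\ne\rho(y_0,x_0)$, while $T-\mathrm{id}$ has fixed compact support in $\mathbb R\times(0,1)$ and tends to zero in every $C^N$. Apply Theorem 1(iii) with $\tau$ arbitrarily small. ∎

**Proof of Lemma 1.** Choose signed functions $\bar\pi_j\in C_c^\infty$, supported where $\pi_j$ is bounded away from zero, whose moments of orders $0,\dots,K$ are those of $\pi_j$. Let
$$Q(y,x,w)=\int_0^w\frac{(w-w')^{d-1}}{(d-1)!}\,(\tilde f-f)(y,x,w')\,dw'.$$
By the moment conditions, $Q$ vanishes for $w\notin[0,1]$, and $\partial_w^dQ=\tilde f-f$. Define the joint density of $(Y,X,W^*,\Delta W)$ by
$$g=f\prod_j\pi_j(\Delta_j)+\Pi(\partial_w,\partial_{\Delta_1},\dots,\partial_{\Delta_J})\Big[Q\prod_j\bar\pi_j(\Delta_j)\Big].$$

Assumption 2(i) gives $\min(\int_0^wp,\int_w^1p)\le Cp(w)$. Assumptions 2(ii) and (iii) show that $f/p$ varies in $w$ by a factor of at most $Ce^{C|x|}$. Integrating from whichever endpoint gives the smaller bound, we get $|\partial_w^iQ|\le C\tau f$ for $i\le d$. So the second term of $g$ is at most $C\tau$ times the first in absolute value, and $g\ge0$ for small $\tau$.

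Integration over $\Delta$ removes every monomial of $\Pi$ except $\sigma^d$. The marginal of $(Y,X,W^*)$ is therefore $\tilde f$, and (c) follows.

The density of the observables is the integral of $g$ along lines in $(w,\Delta)$ with direction $(1,-1,\dots,-1)$. The polynomial $\Pi$ is divisible by $\sigma-\sum_jt_j$. So the second term of $g$ is a derivative, in that direction, of a compactly supported absolutely continuous function. It integrates to zero, which proves (a).

Let $\mu_{ji}$ be the $i$-th moment of $\pi_j$, with $i\le K$. Then $\int(\Delta_j^i-\mu_{ji})\,\bar\pi_j^{(q)}(\Delta_j)\,d\Delta_j=0$ for $q=0$ and for $q>K$. These are the only orders of derivative in $\Delta_j$ that occur in $g$, which proves (b).

If $\tilde p=p$, then $\iint Q\,dy\,dx=0$, so $(W^*,\Delta W)$ has its true distribution. If the $d$-th moments also agree, then $\int\partial_w^iQ\,dw=0$ for all $0\le i\le d$, so $(Y,X,\Delta W)$ has its true distribution. ∎

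**Proof of Theorem 3.** (i) The products $W_1\cdots W_j$ are integrable under the observed distribution. Removing one measurement at a time with Assumption 4 gives $E[W_1\cdots W_j\mid W^*,Y,X]=W^{*j}$, in the truth and in any compatible alternative. So (3) is (2) with $\psi_j(w)=w^j$, and it is necessary.

For sufficiency, apply Theorem 1 with these features, $A=1$ and small $\tau$. Then apply Lemma 1 with $K=1$, $d=J+1$ and the following polynomial. By Newton's identities, $(J+1)!$ times the elementary symmetric polynomial of degree $J+1$ is a polynomial
$$N(p_1,\dots,p_{J+1})=p_1^{J+1}+\cdots$$
in the power sums $p_i=\sum_jt_j^i$. Put $\Pi(\sigma,t)=N(\sigma,p_2,\dots,p_{J+1})$. No $t_j$ appears in $\Pi$ to the first power. Also $\Pi(p_1,t)=0$, because the elementary symmetric polynomial of degree $J+1$ in $J$ variables is zero. For example, when $J=2$,
$$\Pi=\sigma^3-3\sigma(t_1^2+t_2^2)+2(t_1^3+t_2^3).$$

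(ii) Let $\Pi=\prod(\sigma-\xi_1t_1-\dots-\xi_Jt_J)$, where the product runs over all $J$-tuples of $(K+1)$-th roots of unity. It is real, has degree $d=(K+1)^J$, and vanishes when $\sigma=\sum_jt_j$. It is unchanged when any $t_j$ is multiplied by such a root, so it is a polynomial in $\sigma$ and the $t_j^{K+1}$. Apply Theorem 2 with the features $1,w,\dots,w^d$, with $A=1$ and small $\tau$. Then apply Lemma 1, including its last sentence. ∎
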